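# On the Uncomputability of Robust Arm-Acquiring Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an arm-acquiring bandit problem, a player operates one of several Markov chains at each stage while new chains arrive at random. Whittle showed that a fixed priority order on the states is optimal. In the robust version, an adversary may distort the transition probabilities of the operated arm at a price proportional to relative entropy, and it has been conjectured that an index policy is still optimal. We show that in general no *computable* policy is optimal. For every rational discount factor we construct a single instance, with finitely many arm states, rational data and five initial arms, that has this property for every value of the penalty parameter. The reason is that the optimal choice between two fixed arms, viewed as a function of the number of other arms present, can be any computable function. We also determine exactly which oracles suffice for optimal play, and extend the construction to other penalties.

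## 1 Introduction

### 1.1 Index Policies

In the multi-armed bandit problem, a player operates one of several Markov chains (arms) at each stage and collects a discounted reward, while the other arms stay frozen. Gittins [5] showed that each state can be given an index so that it is optimal to operate an arm of largest index. Whittle [16] gave a proof through a product formula for the value function, and in [17] he extended the theorem to *arm-acquiring* bandits, where new arms arrive independently of the player's decisions. The system then has infinitely many states. Still, if an individual arm has finitely many states, an optimal policy is described by a finite priority list.

### 1.2 Robust Bandit Problems

Kim and Lim [6] and Caro and Das Gupta [1] let an adversary, called nature, choose the transition probabilities of the operated arm. In their models a robust index can be defined, but the resulting policy need not be optimal. Malekipirbazari and Çavuş [9] found a similar failure for dynamic risk measures. Cohen and Treetanthiploet [2] recovered an index theorem by weakening the notion of optimality.

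Yu [18] combined the relative entropy model of [6] with Whittle's arrivals and conjectured that a state-based index policy is optimal [18, Conjecture 5.2]. Behind the conjecture is a broader question: what replaces Whittle's priority list when the model is not fully trusted? A counterexample to one index leaves room for a better index, for switching curves, or for some other finite description of an optimal policy.

### 1.3 Results

We rule out every such description that an algorithm could evaluate.

* The optimal choice between two fixed arms can be any computable function of the number of other arms present (Theorem 4.2). In particular, the conjecture is false.
* There are an instance and an initial state from which, for every penalty parameter, no computable policy is optimal, even among history-dependent policies (Theorem 4.3).
* Deciding whether an action is optimal is $\Pi^0_1$-complete, and the oracles that suffice for optimal play are exactly those of PA degree (Corollary 4.4).

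Both features of the model are needed. Without nature, Whittle's list is optimal. Without arrivals, only finitely many states can be reached from a given one, and an optimal policy is a finite table. Like the index theorem, our results concern exact optimality. Because of discounting, computable $\varepsilon$-optimal policies always exist.

To our knowledge, no lower bound on the complexity of the robust Markovian bandits above has been published. Known hardness results concern other models, such as restless bandits [12], general finite robust Markov decision processes [15], and robust bandit learning [7]. Undecidability is known for partially observed decision processes [8] and for the stability of queueing systems under a prescribed policy [4]. Our system is fully observed, and its policy cannot be prescribed: it has to emerge as the optimum.

Several ideas are borrowed. Counter machines are used in [4]. Nachbar and Zame [11] used inseparable sets to obtain uncomputable best responses in discounted games, against an opponent who may run an arbitrary program. The effect that drives our construction is the preference of an ambiguity-averse player for early resolution of uncertainty; see Strzalecki [14].

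The proof runs as follows. Deterministic arms contribute to the value linearly, through certain products $x_1,\dots,x_L$. Nature adds a variance term, which is quadratic in them. We arrange for the logarithms of selected quadratic monomials to be prescribed linear forms in the arrival counts. The random arrivals then spell out a candidate computation, and the optimal player checks it step by step. The player's first move gives up one of two options, and that loss matters only if the computation halts with the corresponding output.

## 2 Formulation

### 2.1 The Robust Arm-Acquiring Bandit Problem

An instance consists of a finite set $\mathbb X$ of arm states, rewards $r(u)$, nominal transition laws $\kappa^u$ on $\mathbb X$, a finitely supported arrival law $q$ on $\mathbb N^{\mathbb X}$, and a discount factor $\alpha\in(0,1)$. The *state vector* $n\in\mathbb N^{\mathbb X}\setminus\{0\}$ counts the arms in each state, and $e(u)$ is the unit vector of $u$.

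At each stage the player picks a state $u$ with $n(u)>0$. Nature then picks a law $\nu\ll\kappa^u$, and the player receives $r(u)+\theta I(\nu\|\kappa^u)$. Here $I$ is relative entropy and $\theta>0$ is the *penalty parameter*. The next state vector is $n-e(u)+e(u')+w$, where $u'\sim\nu$ and $w\sim q$ are independent. We call it a *successor* of $n$ under $u$ if $\kappa^u(u')q(w)>0$.

For a function $Y$ of $u'$, the variational formula [3, Proposition 1.4.2] gives
$$
\mathcal E[Y]:=\min_{\nu\ll\kappa^u}\{\mathbb E_\nu Y+\theta I(\nu\|\kappa^u)\}=-\theta\log\mathbb E_{\kappa^u}e^{-Y/\theta}. \tag{2.1}
$$
We have $\mathcal E[0]=0$ and $\mathcal E[Y+c]=\mathcal E[Y]+c$ for constants $c$. Moreover, $\mathcal E$ is *strictly monotone*: if $Y\le Y'$, then $\mathcal E[Y]\le\mathcal E[Y']$, with equality only if $Y=Y'$ almost surely.

The value function is the unique bounded solution of
$$
V(n)=\max_{u:\,n(u)>0}F^u(n,V),\qquad 
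F^u(n,f)=r(u)+\mathcal E\big[\alpha\,\mathbb E_w f(n-e(u)+e(u')+w)\big]. \tag{2.2}
$$
An action is *optimal at $n$* if it attains the maximum.

A *policy* $\pi$ maps finite histories to actions. Its worst-case value $V^\pi$ is the bounded function of the history that satisfies (2.2) with the maximum replaced by the action of $\pi$. By contraction, $V^\pi\le V$. The policy is *optimal from $n$* if equality holds at the initial history $n$. By strict monotonicity, this happens exactly when $\pi$ takes an optimal action after every history that it generates with positive nominal probability.

**Remark.** This is the game formulated in [18, Section 2.2], where the arrival law is known. The Bellman equation displayed in [18, (3.2)] lets nature distort $q$ as well. That is a different game, which we discuss in Section 5.2. We omit the retirement option. A retirement reward $M<\min_u r(u)/(1-\alpha)$ is never taken, and any given $M$ satisfies this inequality once a large constant is added to all rewards.

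### 2.2 Streams and Tokens

Our instances use two kinds of arms. Fix $m\ge1$, put $L=2m$, and write $i^*=L+1-i$. Throughout, $i$ ranges over $1,\dots,m$, and $l,l'$ range over $1,\dots,L$.

**Definition 2.1.** A *stream* is a nondecreasing vector $\tau\in\mathbb N^L$. An arm in state $[\tau]$ pays $-\#\{l:\tau_l=0\}$ and moves deterministically to $[(\tau-1)^+]$, the operation being coordinatewise.

The second kind of arm carries *tokens*, labeled $H,D,Y_0,Y_1,Z$. It depends on an integer $J\ge1$, a probability $s\in(0,1)$, numbers $\eta_i\in(0,1/4]$, and *rankings* $R_i$. A ranking is a bijection from the five labels to $\{0,\dots,4\}$ with $R_i(Z)=0$.

For $\xi\in\{0,1\}^L$, the *face* $\omega(\xi)$ is the stream
$$
\omega_l(\xi)=J(L+1+l+\xi_l).
$$
Each label $X$ determines a law $\mathbb P_X$ of $\xi$. Under it the pairs $(\xi_i,\xi_{i^*})$ are independent and $\xi_i$ is a fair bit. Given $\xi_i$, the bit $\xi_{i^*}$ equals $\xi_i$ with probability $\eta_iR_i(X)$.

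**Definition 2.2.** A *token arm* has state $(\sigma,\tau)$, where $\sigma$ is a word of one or two tokens. If $\sigma$ has two tokens then $\tau=0$; otherwise $\tau$ is $0$ or a face. When operated, the arm pays $1$ and its front token $X$ is removed. Then:

* with probability $s$ the token *survives* and is appended to the end of the word, as $H$ if $X=H$ and as $Z$ otherwise;
* with probability $1-s$ it is *destroyed*, and a face $\omega(\xi)$ with $\xi\sim\mathbb P_X$ is added to $\tau$.

If the word becomes empty, the new state is the stream $[\tau]$.

At each stage either nothing arrives or one stream from a finite list arrives. Only finitely many arm states can therefore occur.

Let $k(n)$ be the number of tokens in $n$. Let $\tau(n)$ be the sum of all its streams, including those held by token arms. Let $\tau(w)$ be the arriving stream, or $0$ if there is none. Choose $\beta_l\in(0,1)$ with
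$$
\beta_l=\alpha\,\mathbb E\,\beta_l^{\tau_l(w)}. \tag{2.3}
$$
If the arrival probability is at most $\bar p<1$, such a root exists by the intermediate value theorem, and every root lies in $[\alpha(1-\bar p),\alpha]$. Define
$$
\varphi_l(\tau)=\beta_l^{\tau_l},\qquad x_l(n)=\frac{\varphi_l(\tau(n))}{1-\beta_l},\qquad |x|=\sum_l x_l,\qquad \rho(x)=\frac{\max_l x_l^3}{\min_i x_ix_{i^*}} .
$$
Note that $|x|\le L\rho(x)$. We call a stream $\tau$ *balanced* if $\rho(\varphi(\tau))<1$. Adding $\tau$ to the system multiplies each $x_l$ by $\varphi_l(\tau)$, and multiplies $\rho(x)$ by at most $\rho(\varphi(\tau))$.

## 3 Properties of the Value Function

We first record a comparison principle.

**Lemma 3.1.** *Let $f$ be a bounded function on a set $\mathcal G$ of state vectors.*

1. *Suppose each $n\in\mathcal G$ either satisfies $V(n)\le f(n)$, or has an optimal action $u$ with all successors in $\mathcal G$ and $F^u(n,f)\le f(n)$. Then $V\le f$ on $\mathcal G$.*
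2. *Suppose each $n\in\mathcal G$ either satisfies $V(n)\ge f(n)$, or has an action $u$ with all successors in $\mathcal G$ and $F^u(n,f)\ge f(n)$. Then $V\ge f$ on $\mathcal G$.*

*Proof.* In the first case, the properties of $\mathcal E$ give $\sup_{\mathcal G}(V-f)^+\le\alpha\sup_{\mathcal G}(V-f)^+$. The second case is the same with $f-V$. □

From now on the instance is of the form described in Section 2.2. The next lemma is a case of Whittle's product formula [16, 17].

**Lemma 3.2.** *If $k(n)=0$, then $V(n)=-|x(n)|$.*

*Proof.* We check that $f=-|x|$ solves (2.2). Suppose the stream $\tau$ is operated. By (2.3), coordinate $l$ contributes $x_l$ to $-F^{[\tau]}(n,f)$ if $\tau_l>0$. If $\tau_l=0$, it contributes
$$
1+\beta_lx_l=x_l+1-\beta_l^{\tau_l(n)}\ge x_l,
$$
with equality when $\tau_l(n)=0$. The supports of streams are nested, so a stream of largest support gives equality in every coordinate. □

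Let $v_0=0$, and let $v_k$ be the unique solution of $v_k=1+\mathcal E[Y^{(k)}]$, where $Y^{(k)}$ equals $\alpha v_k$ with probability $s$ and $\alpha v_{k-1}$ otherwise. By monotonicity and induction,
$$
1\le v_1\le v_2\le\dots\le\frac1{1-\alpha}.
$$

**Lemma 3.3.** *With $k=k(n)$, we have $v_k-|x(n)|\le V(n)\le v_k$. If $k\ge1$ and $|x(n)|<1-\alpha$, every optimal action at $n$ is a token arm.*

*Proof.* For $f=v_{k(\cdot)}$, a token arm gives $F^u(n,f)=v_k$ and a stream gives at most $\alpha v_k$. Hence $V\le f$ by Lemma 3.1.

Operating a token arm never increases $x$. So for $f=v_{k(\cdot)}-|x|$ and $k\ge1$, a token arm gives $F^u(n,f)\ge v_k-\alpha|x|\ge f(n)$. Lemmas 3.1 and 3.2 give the lower bound.

Finally, under the stated condition a stream yields at most $\alpha v_k<v_k-|x|$. □

The next lemma is the main estimate. When $\rho(x)$ is small, the player compares tokens by a weighted vote of the rankings, in which the weight of $R_i$ is proportional to $x_ix_{i^*}$.

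**Lemma 3.4.** *Given $\alpha$ and $m$, there are an integer $J$ and positive rationals $s,\eta,\bar p,\Gamma_0$ with the following property. Take any rankings, any $\eta_i\in(0,\eta]$, and any arrival law whose streams are balanced and whose arrival probability is at most $\bar p$. Then for every $\theta>0$ there is $\varepsilon>0$ such that the set*
$$
\mathcal R=\{n: k(n)\le5,\ \rho(x(n))\le\varepsilon\}
$$
*satisfies the following.*

1. *If $n\in\mathcal R$ and $k(n)\ge1$, every optimal action is a token arm, and all successors under token arms lie in $\mathcal R$.*
2. *If $n\in\mathcal R$ and $k(n)\ge2$, there are numbers $U(n)$ and $z_i(n)$, depending only on $k(n)$ and $x(n)$, such that*
$$
\Gamma_0^{-1}\le\frac{\theta z_i(n)}{\eta_ix_ix_{i^*}}\le\Gamma_0, \tag{3.1}
$$
*and every token arm $u$ in $n$ with front token $X$ satisfies*
$$
\Big|F^u(n,V)-U(n)-\sum_iR_i(X)z_i(n)\Big|\le\frac1{10}\sum_iz_i(n). \tag{3.2}
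$$

*Proof.* **Step 1: coefficients.** Let $\mu_l$ and $\mu^X_{ll'}$ be the means of $\varphi_l(\omega)$ and $\varphi_l(\omega)\varphi_{l'}(\omega)$ under $\mathbb P_X$. With $\chi_l=(1-\beta_l^J)/(1+\beta_l^J)$, we have
$$
\varphi_l(\omega)=\mu_l\big(1+\chi_l(1-2\xi_l)\big).
$$
Thus $\mu_l$ does not depend on $X$. Neither does $\mu_{ll'}^X$, unless $\{l,l'\}=\{i,i^*\}$, in which case
$$
\mu^X_{ii^*}=\mu_i\mu_{i^*}(1-\chi_i\chi_{i^*})+\eta_iR_i(X)\,\delta_i,\qquad \delta_i=2\mu_i\mu_{i^*}\chi_i\chi_{i^*}. \tag{3.3}
$$
Put $\beta_{ll'}=\alpha\,\mathbb E[\varphi_l(\tau(w))\varphi_{l'}(\tau(w))]$, which lies in $[\alpha(1-\bar p),\alpha]$, and
$$
s_k=\frac{se^{-\alpha v_k/\theta}}{se^{-\alpha v_k/\theta}+(1-s)e^{-\alpha v_{k-1}/\theta}}\in(0,s].
$$
Starting from $A_{0,l}=1$ and $B_{0,ll'}=0$, define coefficients for $1\le k\le5$ by
$$
\begin{aligned}
A_{k,l}&=\beta_l\big(s_kA_{k,l}+(1-s_k)\mu_lA_{k-1,l}\big),\\
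B_{k,ll'}&=s_kC_{k,ll'}+(1-s_k)\mu^Z_{ll'}C_{k-1,ll'}-A_{k,l}A_{k,l'},
\end{aligned} \tag{3.4}
$$
where $C_{k,ll'}=\beta_{ll'}B_{k,ll'}+\beta_l\beta_{l'}A_{k,l}A_{k,l'}$. These equations can be solved uniquely in turn, since $s_k\beta_l<1$ and $s_k\beta_{ll'}<1$. Finally set
$$
g_{0,i}=0,\qquad g_{k,i}=-(1-s_k)\,\delta_i\,C_{k-1,ii^*}\quad(k\ge1). \tag{3.5}
$$

**Step 2: choice of constants.** We choose the constants so that, for all $\theta$, $i$ and $X$,
$$
g_{1,i}<0,\qquad g_{k,i}>0\quad(2\le k\le5), \tag{3.6}
$$
$$
s_k|g_{k,i}|+\mu^X_{ii^*}|g_{k-1,i}|\le\frac{|g_{k,i}|}{100}\quad(1\le k\le5). \tag{3.7}
$$
Let $\epsilon_0=\alpha^3(1-\alpha)/1000$ and $\chi=(1-\alpha^J)/(1+\alpha^J)$. Take $J$ large and $\eta\le 1/4$ small, so that $1-\chi^2+8\eta\le\epsilon_0$.

First evaluate the formulas at the point where all $\beta_l$ and $\beta_{ll'}$ equal $\alpha$ and all $s_k$ equal $0$. There $A_{k,l}=(\alpha\mu_l)^k$. Put $a=\alpha^2\mu_i\mu_{i^*}$, so that $\mu^X_{ii^*}\le\epsilon_0a/\alpha^2$ by (3.3). Writing $B_{k,ii^*}=a^kb_k$, we get
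$$
b_0=0,\qquad b_k=(1-\chi^2)\Big(1+\frac{b_{k-1}}\alpha\Big)-1,\qquad g_{k,i}=-\delta_i\,a^{k-1}\alpha\,(b_{k-1}+\alpha).
$$
By induction, $-2\le b_k\le\epsilon_0-1$ for $k\ge1$. This proves (3.6) at this point, and also
$$
\frac{\alpha^2(1-\alpha)}2\le\frac{|g_{k,i}|}{\delta_ia^{k-1}}\le2\alpha\qquad(1\le k\le5).
$$
Consequently
$$
\frac{\mu^X_{ii^*}|g_{k-1,i}|}{|g_{k,i}|}\le\frac{4\epsilon_0}{\alpha^3(1-\alpha)}=\frac1{250}.
$$
The faces are balanced at this point, because $3\omega_l-\omega_i-\omega_{i^*}\ge J$.

The numbers $g_{k,i}$ are continuous functions of $(\beta_l,\beta_{ll'},s_1,\dots,s_5)$ that do not involve $\eta_i$ or $R_i$. So is the upper bound for $\mu^X_{ii^*}$ obtained by replacing $\eta_iR_i(X)$ with $4\eta$ in (3.3). Whatever $\theta$ is, these arguments are within $\max(\bar p,s)$ of the point just considered. So for small $s$ and $\bar p$, the inequalities (3.6) and (3.7) hold, the faces are balanced, and all $|g_{k,i}|$ with $k\ge1$ lie in a fixed interval $[\Gamma_0^{-1},\Gamma_0]$.

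Part 1 now follows from Lemma 3.3 whenever $L\varepsilon<1-\alpha$.

**Step 3: comparison.** Fix $\theta$. For $k=k(n)\le5$ and $x=x(n)$, define
$$
U(n)=v_k-\sum_lA_{k,l}x_l-\frac1{2\theta}\sum_{l,l'}B_{k,ll'}x_lx_{l'},\qquad 
z_i(n)=\frac{\eta_i|g_{k,i}|}{\theta}x_ix_{i^*},
$$
and let $f_\pm=U\pm5\sum_iz_i$. Then (3.1) holds, and $f_\pm=V$ when $k=0$.

Let $k\ge1$, and operate an arm $u$ with front token $X$. The argument of $\mathcal E$ in $F^u(n,f_\pm)$ is $Y^{(k)}+\zeta$. On survival,
$$
\zeta=-\sum_l\beta_lA_{k,l}x_l-\frac1{2\theta}\sum_{l,l'}\beta_{ll'}B_{k,ll'}x_lx_{l'}\pm\frac5\theta\sum_i\beta_{ii^*}\eta_i|g_{k,i}|x_ix_{i^*}.
$$
On destruction, $\zeta$ is given by the same expression with $k-1$ in place of $k$ and $x_l\varphi_l(\omega)$ in place of $x_l$.

Let a tilde denote the law in which the survival probability is $s_k$ and the face still has law $\mathbb P_X$. By (2.1) and Taylor's theorem,
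$$
F^u(n,f_\pm)=v_k-\theta\log\tilde{\mathbb E}e^{-\zeta/\theta}=v_k+\tilde{\mathbb E}\zeta-\frac1{2\theta}\widetilde{\operatorname{Var}}\,\zeta+O(|x|^3). \tag{3.8}
$$
The implied constant depends only on the instance and $\theta$. To this order, only the linear part of $\zeta$ contributes to the variance. Collecting terms by (3.3)–(3.5) gives
$$
\begin{aligned}
F^u(n,f_\pm)={}&U(n)+\frac1\theta\sum_i R_i(X)\,\eta_ig_{k,i}\,x_ix_{i^*}\\
&\pm\frac5\theta\sum_i\eta_i\beta_{ii^*}\big(s_k|g_{k,i}|+(1-s_k)\mu^X_{ii^*}|g_{k-1,i}|\big)x_ix_{i^*}+O(|x|^3).
\end{aligned}
$$
By (3.7), the first term on the second line has absolute value at most $\frac1{20}\sum_iz_i$. On $\mathcal R$ we have $|x|^3\le L^3\varepsilon\min_ix_ix_{i^*}$, so the remainder obeys the same bound if $\varepsilon$ is small. Thus
$$
\Big|F^u(n,f_\pm)-U(n)-\sum_i\operatorname{sgn}(g_{k,i})R_i(X)z_i\Big|\le\frac1{10}\sum_iz_i. \tag{3.9}
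$$
Since $0\le R_i\le4$, we get $F^u(n,f_+)\le f_+(n)$ and $F^u(n,f_-)\ge f_-(n)$. Lemma 3.1 and part 1 give $f_-\le V\le f_+$ on $\mathcal R$. So $F^u(n,V)$ lies between $F^u(n,f_-)$ and $F^u(n,f_+)$, and (3.2) follows from (3.6) and (3.9). □

A token standing behind another one cannot be used. To measure the cost of this restriction, call $n'$ a *splitting* of $n\in\mathcal R$ if it has the same tokens and the same total stream, and no arm of $n'$ carries two tokens. Splittings exist and lie in $\mathcal R$.

**Lemma 3.5.** *All splittings $n'$ of $n\in\mathcal R$ have the same value $\hat V(n)$, and $V(n)\le\hat V(n)$. If $u'$ is an arm of $n'$ carrying the token $X$, then $\hat F^X(n):=F^{u'}(n',V)$ depends only on $n$ and $X$. If $u$ is an arm of $n$ with front token $X$, then $F^u(n,\hat V)=\hat F^X(n)$.*

*Proof.* Operate an arm with front token $X$ in both $n$ and $n'$, with the same outcome and the same arrival. The successor of $n'$ is then a splitting of the successor of $n$.

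Let $S$ be the supremum of $(V(n)-V(n'))^+$ over all such pairs $n,n'$. The difference vanishes when $k(n)=0$, by Lemma 3.2. Otherwise, copy in $n'$ an optimal action of $n$, which is a token arm by Lemma 3.4. This gives $S\le\alpha S$, so $S=0$.

Two splittings of $n$ are splittings of each other, so they have equal values. The remaining assertions follow from the same coupling. □

When $k(n)\ge1$, call a label $X$ present in $n$ *best* if $\hat F^X(n)=\hat V(n)$. When $k(n)\ge2$, say that a set of indices $i$ *dominates* at $n$ if it carries at least $9/10$ of $\sum_iz_i(n)$.

**Lemma 3.6.** *Let $n\in\mathcal R$ with $k(n)\ge1$.*

1. *The label $Z$ is best only if every token is $Z$.*
2. *If a set of indices with a common ranking $R$ dominates, the only best label is the one of highest rank $R$ among those present.*
3. *If $V(n)=\hat V(n)$, then some arm has a best front token and $V=\hat V$ at all successors under that arm.*
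4. *Let $\mathcal G\subset\mathcal R$. If every member of $\mathcal G$ that has tokens has an arm with a best front token and all successors in $\mathcal G$, then $V=\hat V$ on $\mathcal G$.*

*Proof.* Part 1 is trivial if $k(n)=1$. For $k(n)\ge2$, apply (3.2) to a splitting. If $X\ne Z$, then
$$
\hat F^X-\hat F^Z\ge\Big(1-\frac2{10}\Big)\sum_i z_i>0 .
$$
In part 2, if $R(X)>R(X')$, then
$$
\hat F^X-\hat F^{X'}\ge\Big(\frac9{10}-\frac4{10}-\frac2{10}\Big)\sum_i z_i>0 .
$$
For part 3, let $u$ be optimal at $n$, with front token $X$. Then
$$
V(n)=F^u(n,V)\le F^u(n,\hat V)=\hat F^X(n)\le\hat V(n).
$$
Equality holds throughout, and strict monotonicity applies. Part 4 is Lemma 3.1(2) with $f=\hat V$. □

## 4 Uncomputability of Optimal Policies

Fix a rational $\alpha\in(0,1)$ and a partial computable function $\psi$ from $\mathbb N$ to $\{0,1\}$.

### 4.1 Machines and Linear Forms

The function $\psi$ is computed by a register machine [10], which we put in the following form. There are finitely many *locations*, including $\mathrm{in}$, $\mathrm{out}_0$ and $\mathrm{out}_1$. A *transition* leads from one location to a different one and adds a fixed integer vector to the registers. No transition enters $\mathrm{in}$ or leaves $\mathrm{out}_j$. A location may be *guarded* by one register.

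A configuration is *legal* if all registers are nonnegative and the register guarding its location, if any, is zero. The instruction "decrement if positive, otherwise jump" is expressed by one decrementing transition and one transition into a guarded location. Start at $\mathrm{in}$ with $c$ in the first register and zero in the others. Then $\mathrm{out}_j$ can be reached through legal configurations if and only if $\psi(c)=j$.

We add two locations $a_1,a_2$, not connected to the others, and three transitions. Two of them, $\Delta_0$ and $\Delta_1$, lead from $a_1$ to $a_2$, and $\Delta_2$ leads back. The transition $\Delta_1$ increments the first register, and the other two leave the registers unchanged.

Represent a configuration by an integer vector $y$ with a coordinate $y_a$ for each location $a$ (the indicator of the current location) and a coordinate $y_h$ for each register $h$. A transition is then a vector $\Delta$. If $y$ is legal and $\Delta$ does not start at the location of $y$, then $y+\Delta$ has a location coordinate equal to $-1$. So if $y$ and $y+\Delta$ are both legal, $\Delta$ is a genuine step of the machine.

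Let $G_h(y)$ be the sum of $y_a$ over the locations guarded by $h$, and define
$$
P(y)=3\sum_h\max\{G_h(y),y_h\},
$$
$$
\operatorname{Err}(y)=\max\Big\{0,\ y_{\rm in},\ \max_a(-y_a),\ \max_h(-y_h),\ \max_h\min\{G_h(y),y_h\}\Big\}.
$$
Suppose $y$ is an integer vector with $\sum_ay_a=1$. Then $\operatorname{Err}(y)=0$ if $y$ is a legal configuration not at $\mathrm{in}$, and $\operatorname{Err}(y)\ge1$ otherwise.

We use four *classes*, each with a score and a ranking.

| Class | Score | Ranking, highest first |
|---|---|---|
| run | $P(y)$ | $H,\ D,\ Y_0,\ Y_1,\ Z$ |
| stop | $P(y)+3\operatorname{Err}(y)$ | $D,\ H,\ Y_0,\ Y_1,\ Z$ |
| $\mathrm{out}_j$, for $j=0,1$ | $P(y)+y_{\mathrm{out}_j}$ | $Y_j,\ D,\ H,\ Y_{1-j},\ Z$ |

Each score is the maximum of finitely many integer linear forms. For the stop class this uses the identity
$$
P+3\min\{G_h,y_h\}=3(G_h+y_h)+3\sum_{h'\ne h}\max\{G_{h'},y_{h'}\}.
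$$
List the forms of the four classes as $\ell_1,\dots,\ell_m$, repeating a form if it belongs to several classes. Let $R_i$ be the ranking of the class of $i$. For this $m$, take $J,s,\eta,\bar p,\Gamma_0$ from Lemma 3.4.

### 4.2 The Arrival Law

Suppose $n\in\mathcal R$, $k(n)\ge2$, and $\tau(n)$ is the sum of a stream $\tau'$ and at most three faces. By (3.1) and the bounds on $\beta_l$, there is an integer $\Gamma$, depending only on the constants chosen so far, such that
$$
\Gamma^{-1}\le\frac{\theta z_i(n)}{W_i}\le\Gamma,\qquad\text{where } W_i=\eta_i\,\varphi_i(\tau')\,\varphi_{i^*}(\tau').
$$
Put $\Lambda=9m\Gamma^2$. Then
$$
\text{a class dominates if one of its }W_i\text{ is at least }\Lambda W_{i'}\text{ for every }i'\text{ outside it.} \tag{4.1}
$$
Set $\eta_i=\eta$ in the run class and $\eta_i=\eta/\Lambda$ in the other classes.

We want the arrival of a transition $\Delta$ to add $\ell_i(\Delta)$ to $\log W_i$, in suitable units and up to a term common to all $i$. This must hold exactly, since computations have unbounded length. We therefore need all $\beta_l$ to be powers of one number. But by (2.3), the $\beta_l$ themselves depend on the arrivals. We resolve this with additional *tuning streams*, whose probabilities adjust the $\beta_l$ and whose arrival counts as an error in the computation.

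**Exponents.** Let $\mathcal D$ consist of all transitions and the unit vector $\Delta_{\rm in}$ of the location $\mathrm{in}$. For $\Delta\in\mathcal D$, put $\lambda(\Delta)=(\ell_i(\Delta))_{i\le m}$. Let $\lambda^\sharp\in\{0,1\}^m$ be the indicator of the stop class. Let the integer $E\ge1$ bound the absolute values of all entries of these vectors. For each such vector $\lambda$, extended by $\lambda_l=0$ for $l>m$, define
$$
t_l(\lambda)=3E(L+1+l)-\lambda_l .
$$
These positive integers increase strictly with $l$. With $T=9E(L+1)$, they satisfy
$$
t_i+t_{i^*}=T-\lambda_i,\qquad 3t_l-t_i-t_{i^*}\ge5E. \tag{4.2}
$$

**Tuning streams.** Choose an integer $K$ with $\alpha^{2-K}>\Lambda^2$. For $1\le j\le L+1$, the $j$th tuning stream has coordinates $Kt_l(\lambda^\sharp)+\mathbf 1_{\{l\ge j\}}$. When all $\beta_l=\alpha$, the following statements hold, by (4.2) and the monotonicity of $t_l$.

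* (a) Every tuning stream is balanced.
* (b) For every tuning stream, $\varphi_i\varphi_{i^*}>\Lambda^2\varphi_{i'}\varphi_{i'^*}$ whenever $i$ is in the stop class and $i'$ is not.
* (c) For every $\Delta\in\mathcal D$, the ratio $t_l(\lambda(\Delta))/\log(1/\beta_l)$ increases strictly with $l$.

These are finitely many strict inequalities. Choose a positive rational $p\le\bar p/2$ so small that they hold for all $\beta\in[\alpha(1-2p),\alpha]^L$. Let $\Theta\ge1$ bound every ratio $\varphi_i\varphi_{i^*}/(\varphi_{i'}\varphi_{i'^*})$ of every tuning stream on this box.

**Probabilities.** The $j$th tuning stream will arrive with probability $p_j-p_{j-1}$, where
$$
0=p_0<p_1<\dots<p_L<p_{L+1}=p. \tag{4.3}
$$
For each transition $\Delta$, a stream $\tau^\Delta$, still to be defined, will arrive with probability $\epsilon$. Equation (2.3) then reads
$$
\frac{\beta_l}\alpha=1-p+\beta_l^{Kt_l(\lambda^\sharp)}\big(p-(1-\beta_l)p_l\big)-\epsilon\sum_{\text{transitions }\Delta}\big(1-\beta_l^{\tau_l^\Delta}\big). \tag{4.4}
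$$

First take $\epsilon=0$. For $p_l=pl/(L+1)$, the equations have a solution $\beta^0$ in the interior of the box. Conversely, (4.4) expresses $p_l$ as a continuous rational function of $\beta_l$. So there is a neighborhood of $\beta^0$ inside the box on which the resulting $p_l$ satisfy (4.3).

Choose a rational $\gamma<1$ so close to $1$ that this neighborhood contains a point
$$
\beta_l=\gamma^{d_l},\qquad d_l\text{ a positive integer},
$$
and fix that point. Let $d$ be a common multiple of the $d_l$ with $\gamma^{-d}\ge\Lambda^2\Theta$. Define the *code* of $\Delta\in\mathcal D$ by
$$
\tau^\Delta_l=\frac d{d_l}\,t_l(\lambda(\Delta)).
$$
It is a stream by (c). By (4.2) it is balanced, and
$$
\varphi_i(\tau^\Delta)\,\varphi_{i^*}(\tau^\Delta)=\gamma^{dT}\,\gamma^{-d\ell_i(\Delta)}. \tag{4.5}
$$

Finally, keep $\beta$ fixed, take a small rational $\epsilon>0$, and solve (4.4) for the $p_l$. They are rational and still satisfy (4.3), and the total arrival probability is at most $2p$. This completes the instance. It has rational data, does not depend on $\theta$, and satisfies the hypotheses of Lemma 3.4.

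**Lemma 4.1.** *Let $n\in\mathcal R$ with $k(n)\ge2$. Suppose $\tau(n)$ is a sum of at most three faces, at most one tuning stream, and the codes of vectors whose sum is $y$. Then the following class dominates.*

| $y$ | No tuning stream | One tuning stream |
|---|---|---|
| legal, at $\mathrm{in}$ | stop | stop |
| legal, at $\mathrm{out}_j$ | $\mathrm{out}_j$ | $\mathrm{out}_j$ |
| not legal, but a legal vector plus one transition | stop | stop |
| legal, at any other location | run | stop |

*Proof.* By (4.5), up to a factor common to all $i$, the weight $W_i$ equals $\eta_i\gamma^{-d\ell_i(y)}$ times the factor contributed by the tuning stream, if there is one.

In the first three rows, the score of the stated class exceeds every other score by at least $1$. For the third row, this holds because $\operatorname{Err}(y)\ge1$ and $y_{\mathrm{out}_j}\le2$. The largest weight in that class is therefore at least $\gamma^{-d}/(\Lambda\Theta)\ge\Lambda$ times any weight outside it.

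In the last row, all four scores are equal. Without a tuning stream, the run class leads by the factor $\Lambda$, by the choice of $\eta_i$. With one, the stop class leads by at least $\Lambda^2/\Lambda$, by (b). In every case (4.1) applies. □

### 4.3 Every Computable Switching Rule Occurs

Let $u_j$ be the token arm $(DY_j,0)$, for $j=0,1$. For $c,N\in\mathbb N$, let $n_{c,N}$ consist of:

* the three token arms $u_0$, $u_1$ and $(H,0)$;
* one zero stream and one code of $\Delta_{\rm in}$;
* $N$ codes of $\Delta_0$, $c$ codes of $\Delta_1$, and $c+N$ codes of $\Delta_2$.

The coded vectors sum to the initial configuration of the machine on input $c$.

**Theorem 4.2.** *Let $\alpha\in(0,1)$ be rational and let $\psi$ be a partial computable function from $\mathbb N$ to $\{0,1\}$. In the instance constructed above, for every $\theta>0$, all sufficiently large $N$ (depending on $\theta$), and all $c\in\mathbb N$, the set of optimal actions at $n_{c,N}$ is*
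$$
\{u_{\psi(c)}\}\ \text{ if }\psi(c)\text{ is defined},\qquad \{u_0,u_1\}\ \text{ otherwise}.
$$

*Proof.* Codes are balanced. So for all large $N$, the vector $n=n_{c,N}$ lies in $\mathcal R$ for every $c$, and no stream is optimal there. The stop class dominates at $n$, so $D$ is the only best label. Hence
$$
F^{(H,0)}(n,V)\le\hat F^H(n)<\hat V(n),\qquad F^{u_j}(n,V)\le F^{u_j}(n,\hat V)=\hat V(n).
$$
By strict monotonicity, $F^{u_j}(n,V)=\hat V(n)$ if and only if $V=\hat V$ at all successors of $n$ under $u_j$. We prove that this holds if and only if the machine does not output $1-j$ on input $c$. At least one $j$ has this property, so the theorem follows.

Along a play, let $y$ be the initial configuration plus the transitions whose codes have arrived.

**Suppose the machine outputs $1-j$.** Assume that $V=\hat V$ at all successors under $u_j$. Follow the play in which $u_j$ is operated once and $H$ is operated afterwards, every operated token survives, and the transitions of the computation arrive one per stage. Each of these steps has positive probability.

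After the first stage and until $\mathrm{out}_{1-j}$ is reached, the run class dominates and $H$ is the only best label. By Lemma 3.6(3), the equality $V=\hat V$ passes from each state vector of the play to the next. When $\mathrm{out}_{1-j}$ is reached, the only best label is $Y_{1-j}$. That token is still behind $D$ in the arm $u_{1-j}$, which contradicts Lemma 3.6(3).

**Suppose the machine does not output $1-j$.** After operating $u_j$, always operate an arm with a best front token, as long as tokens remain. By Lemma 3.6(4), it is enough to show that this is always possible.

The only tokens that can stand behind another are copies of $Z$, and $Y_{1-j}$ while the arm $u_{1-j}$ is untouched. By Lemma 3.6(1), the copies of $Z$ cause no obstruction. It remains to show that $Y_{1-j}$ is not best while $u_{1-j}$ is untouched. During that period $k\ge2$, and at most three faces have been produced.

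Call a stage *clean* if no tuning stream has arrived and every value of $y$ so far has been legal. At a clean stage, $y$ is a configuration reachable by the machine, so it is not at $\mathrm{out}_{1-j}$. By Lemma 4.1, one of the classes run, stop and $\mathrm{out}_j$ dominates. Each of them ranks $D$ above $Y_{1-j}$.

Now consider the first stage that is not clean, if $u_{1-j}$ is still untouched then. Either $y$ has just become illegal or a tuning stream has just arrived. By Lemma 4.1 the stop class dominates, so that $D$ is the only best label, unless a tuning stream has arrived while $y$ is at $\mathrm{out}_j$.

In that remaining case, the class $\mathrm{out}_j$ dominates both at this stage and at the preceding one. So $Y_j$, if it was still present, was operated at the preceding stage. Again $D$ is the only best label.

In either case $u_{1-j}$ is operated now, and the period ends without $Y_{1-j}$ having been best. □

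**Remark.** Take any $\psi$ that assumes both values. Each $n_{c,N}$ has exactly one arm in state $u_0$ and one in state $u_1$. An index that depends on the instance, on $\theta$, on the state $u$ and on the count $n(u)$, as in [18], therefore ranks these two arms in the same way for all $c$. This disproves [18, Conjecture 5.2] for the game of Section 2.1.

### 4.4 No Computable Policy Is Optimal

Let $\Phi_c$ be the $c$th partial computable function. An oracle has *PA degree* if it computes a function $f:\mathbb N\to\{0,1\}$ with $f(c)\ne\Phi_c(c)$ whenever $\Phi_c(c)$ is defined. No such $f$ is computable, since $f=\Phi_c$ fails at the argument $c$. An oracle has PA degree if and only if it computes an infinite path through every infinite computable binary tree; see [13, Chapter 10].

**Theorem 4.3.** *For every rational $\alpha\in(0,1)$ there are a robust arm-acquiring bandit with finitely many arm states and rational data, and an initial state vector $n^0$ with five arms, such that for every $\theta>0$, every policy that is optimal from $n^0$ has PA degree. In particular, no computable policy is optimal.*

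*At most one arm arrives per stage, every arriving arm is deterministic, and the arrival probability can be taken arbitrarily small.*

*Proof.* Let $\psi(c)=1-\Phi_c(c)$ if $\Phi_c(c)\in\{0,1\}$, and leave $\psi(c)$ undefined otherwise. Take the instance of Theorem 4.2, and add one arm state $\star$. It pays $r(\star)=3L/(1-\alpha)^2$, stays at $\star$ with probability $1/2$, and otherwise becomes the zero stream. Values at state vectors without $\star$ are unchanged. Let $n^0$ consist of $\star$, $u_0$, $u_1$, $(H,0)$ and the code of $\Delta_{\rm in}$.

We first show that $\star$ is the only optimal action whenever $n(\star)=1$. Let $v$ solve $v=r(\star)+\mathcal E[Y]$, where $Y$ is $\alpha v$ or $0$ with equal probabilities. Then $v\ge r(\star)$. All other rewards lie in $[-L,L]$, so Lemma 3.1 gives
$$
|V(n)-v\,n(\star)|\le\frac L{1-\alpha}\qquad\text{whenever }n(\star)\le1.
$$
If $n(\star)=1$, any other action therefore yields at most
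$$
\alpha v+\frac L{1-\alpha}<v-\frac L{1-\alpha}\le V(n).
$$

Fix $\theta$, and fix $N\ge1$ as in Theorem 4.2. Consider the following history $h_c$. The arm $\star$ is operated $2(c+N)$ times and becomes the zero stream at the last of these stages. Meanwhile $N$ codes of $\Delta_0$, $c$ codes of $\Delta_1$ and $c+N$ codes of $\Delta_2$ arrive, in that order. The map $c\mapsto h_c$ is computable, and $h_c$ ends at $n_{c,N}$.

Let $\pi$ be optimal from $n^0$. It operates $\star$ for as long as it can, so it generates each $h_c$ with positive nominal probability. Hence $\pi(h_c)$ is an optimal action at $n_{c,N}$. By Theorem 4.2, $\pi(h_c)=u_{f(c)}$ for a total function $f:\mathbb N\to\{0,1\}$ that extends $\psi$. This $f$ is computable from $\pi$, and $f(c)\ne\Phi_c(c)$ whenever the latter is defined. □

These lower bounds are exact.

**Corollary 4.4.** *Consider instances with rational data and rational $\theta$.*

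1. *Deciding whether a given action is optimal at a given state vector is $\Pi^0_1$-complete, already for one fixed instance.*
2. *An oracle computes an optimal policy for every instance and initial state vector if and only if it has PA degree.*

*Proof.* Value iteration computes $V(n)$ and $F^u(n,V)$ to any prescribed accuracy. So the relation $F^u(n,V)<V(n)$ is computably enumerable, and optimality of an action is $\Pi^0_1$. In the instance of Theorem 4.3, $u_0$ fails to be optimal at $n_{c,N}$ exactly when $\Phi_c(c)=0$. This condition is $\Sigma^0_1$-complete, which proves part 1.

Necessity in part 2 is Theorem 4.3. For sufficiency, enumerate the state vectors. Consider the finite sequences that assign an available action to each of the first $t$ state vectors, such that no assigned action is found to be suboptimal within $t$ steps of the enumeration above. They form an infinite computable tree over the finite alphabet $\mathbb X$, which can be coded as a binary tree. Its infinite paths are the stationary policies that always take optimal actions, and an oracle of PA degree computes one. □

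## 5 Extension And Conjecture

### 5.1 Other Penalties

The exponential form of (2.1) is not essential. Let $\Psi$ be a smooth function on $(0,\infty)$ with $\Psi''>0$, $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=1$. Suppose that $\Psi'(t)\to-\infty$ and $\Psi''(t)\to\infty$ as $t\to0$, and define $\Psi(0)$ as the limit, possibly infinite. Replace $I(\nu\|\kappa)$ by $\mathbb E_\kappa\Psi(d\nu/d\kappa)$. Examples are the reverse relative entropy and a multiple of the squared Hellinger distance.

**Theorem 5.1.** *Theorems 4.2 and 4.3 hold for every such penalty, with an instance that may depend on $\Psi$ but not on $\theta$.*

*Proof.* Since $\Psi'(0+)=-\infty$, the minimizer in the definition of $\mathcal E[Y]$ has a positive density $\varrho$. It is determined by $\mathbb E\varrho=1$ and the condition that $Y+\theta\Psi'(\varrho)$ be constant. By the implicit function theorem, $\mathcal E$ is smooth, with derivative $\zeta\mapsto\mathbb E[\varrho\zeta]$. So it is strictly monotone, and it clearly commutes with adding constants and vanishes at $0$. No other property of $\mathcal E$ was used outside Lemma 3.4.

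Differentiating the first-order condition gives, with $h=1/\Psi''(\varrho)$,
$$
\mathcal E[Y+\zeta]=\mathcal E[Y]+\mathbb E[\varrho\zeta]-\frac1{2\theta}\Big(\mathbb E[h\zeta^2]-\frac{(\mathbb E[h\zeta])^2}{\mathbb Eh}\Big)+O(\|\zeta\|_\infty^3).
$$
For $Y=Y^{(k)}$, the density takes a value $s_k/s\le1$ on survival and the value $(1-s_k)/(1-s)$ on destruction. Put
$$
h_k=\frac{s}{\Psi''(s_k/s)},\qquad h_k'=\frac{1-s}{\Psi''\big((1-s_k)/(1-s)\big)} .
$$
As $s\to0$, the triple $(s_k,h_k,h_k')$ tends to $(0,0,1)$, uniformly in $\theta$.

Use this expansion in place of (3.8). The recursion for $A_{k,l}$ is unchanged. With $A'_{k,l}=\beta_l(h_kA_{k,l}+h'_k\mu_lA_{k-1,l})$, the other coefficients become
$$
\begin{aligned}
B_{k,ll'}={}&\beta_{ll'}\big(s_kB_{k,ll'}+(1-s_k)\mu^Z_{ll'}B_{k-1,ll'}\big)\\
&+\beta_l\beta_{l'}\big(h_kA_{k,l}A_{k,l'}+h'_k\mu^Z_{ll'}A_{k-1,l}A_{k-1,l'}\big)-\frac{A'_{k,l}A'_{k,l'}}{h_k+h'_k},\\
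g_{k,i}={}&-\delta_i\big((1-s_k)\beta_{ii^*}B_{k-1,ii^*}+h'_k\beta_i\beta_{i^*}A_{k-1,i}A_{k-1,i^*}\big).
\end{aligned}
$$
At $(s_k,h_k,h_k')=(0,0,1)$ these agree with (3.4) and (3.5) at $s_k=0$. The continuity argument of Step 2 therefore applies with $h_k,h_k'$ as additional arguments, and Step 3 yields (3.9) as before. □

### 5.2 Conjecture

Our proof does not cover the game in which nature may also distort the arrival law. In that game Lemma 3.2 fails: arrivals remain ambiguous after all tokens are gone, so the value of a collection of streams is no longer linear in $x$. The resulting terms can exceed the monomials $x_ix_{i^*}$ that carry the computation. We expect that a richer set of faces can cancel them, but we have not proved this.

**Conjecture 5.2.** *If nature may distort the joint law of the transition and the arrival under a relative entropy penalty, there is still an instance with finitely many arm states and no computable optimal policy.*
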